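# The price of a reference class in $\ell_1$-penalized multinomial regression: Sharp rates for the contrast-based and the symmetric Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse multinomial regression can be fitted by penalizing contrasts against a reference class, or by penalizing one coefficient vector per class. We ask what the reference class costs when the contrasts really are sparse. In the worst case, it multiplies the estimation error by the reciprocal of its prevalence. With $K$ balanced classes and $s$-sparse contrasts, the symmetric Lasso attains the minimax rate $K\sqrt{s\log(Kp)/n}$. The best rate of the contrast-based Lasso is $K^2\sqrt{s\log(Kp)/n}$, where the previous upper bound had $K^{5/2}$. To estimate every contrast accurately, the former needs order $Ks\log(Kp)$ observations and the latter $K^3s\log(Kp)$. The lower bounds hold for independent Gaussian predictors, simultaneously over all tuning parameters and reference classes. The elastic net, SLOPE and the group Lasso also lose a power of $K$ when applied to contrasts.

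## 1 Introduction

Many classification problems have a large number of predictors, few of which matter for any one class. The Lasso [1] is the standard tool for such problems. For a multinomial response it comes in two versions, because the likelihood identifies only differences between classes.

Suppose that $\{(x_i,y_i)\}_{i=1}^n$ are independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and
$$
\mathbb P(Y=k\mid X=x)=p_k(x;\theta^*),\qquad p_k(x;\theta)=\frac{\pi_k\exp(x^\top\theta_k)}{\sum_{l=1}^K\pi_l\exp(x^\top\theta_l)},\qquad K\ge2 .
$$
The known weights $\pi_k$ sum to one and satisfy $\pi_k\ge\kappa/K$ for a constant $\kappa>0$. Under our assumptions $\mathbb P(Y=k)\asymp\pi_k$. The *balanced* case $\pi_k=1/K$ is the model of Tian, Rusinek, Masurkar and Feng [2].

Given a reference class $r$, the targets are the contrasts $\beta_k^*=\theta_k^*-\theta_r^*$. Let $\mathcal L_n(\theta)=-n^{-1}\sum_i\log p_{y_i}(x_i;\theta)$. The *contrast Lasso* is
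$$
\hat\beta\in\arg\min_{\beta:\ \beta_r=0}\Big\{\mathcal L_n(\beta)+\sum_{k\ne r}\lambda_k\|\beta_k\|_1\Big\}.\tag{1}
$$
The over-parameterized or *symmetric Lasso*, used in `glmnet` [3], is
$$
\hat\theta\in\arg\min_\theta\Big\{\mathcal L_n(\theta)+\sum_{k=1}^K\lambda_k\|\theta_k\|_1\Big\},\qquad\hat\beta_k=\hat\theta_k-\hat\theta_r.\tag{2}
$$

When the contrasts are sparse, (1) penalizes exactly the quantities known to be sparse. Tian et al. prefer it to (2) on the grounds of interpretability and of simulations. We ask whether (1) nevertheless loses accuracy by singling out one class, and if so, how much.

In the worst case it loses the factor $1/\pi_r$. The table gives the consequences for balanced classes, with $L=\log(Kp)$.

| | $\ell_2$-error, in units of $\sqrt{sL/n}$ | Sample size, in units of $sL$ |
|---|---|---|
| Contrast Lasso, upper bound in [2] | $K^{5/2}$ | $K^5$ |
| Contrast Lasso, sharp order (Theorems 2–4) | $K^2$ | $K^3$ |
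| Symmetric Lasso (Theorem 1) | $K$ | $K$ |
| Minimax lower bound in [2] | $K$ | |

### 1.1 Related works

Tian et al. [2] note that their power of $K$ may not be optimal. Their $K^{5/2}$ rate is still the benchmark in recent work [4], which lists the dependence on $K$ as open. Our results show that part of the gap belongs to the analysis and the rest to the estimator. Minimax misclassification rates under row-wise sparsity were obtained in [5, 6].

It is known that a penalized fit depends on the reference class, and reference-free formulations have been proposed [7, 8]. The closest work is by Ballout, Garcia and Viallon [9]. They identify (2) with a data shared Lasso, and they advise against (1) when disease subtypes resemble one another. Their evidence is a count of nonzero parameters together with simulations. The loss proved here is not explained by that count. In our example every reference class gives the same count, which is less than twice the count for (2).

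For linear regression, lower bounds valid for all tunings appear in [10, 11, 12]. We follow Bellec's [11] principle that a small penalty fails through noise and a large one through bias. The use of the KKT conditions for Lasso lower bounds goes back at least to [13]. Unlike [10, 12], we do not need an ill-conditioned design. The proofs also use the small-ball method [14], the block decomposition of [15], and the quotient property of Gaussian matrices [16]. Our curvature bound is in the spirit of [17].

### 1.2 An example: Risk factors shared by all subtypes

The following heuristic explains the factor $1/\pi_r$. Let the reference class consist of healthy controls, and suppose that a predictor raises the risk of all $K-1$ subtypes of a disease. If its fitted contrasts are all positive, the KKT conditions fix its score in class $k$ at $\lambda_k$. The scores of the $K$ classes always sum to zero, so its score in the reference class is $-\sum_{k\ne r}\lambda_k$.

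The reference class therefore carries the penalties of all the other classes. Each $\lambda_k$ must be at least of order $\sqrt{L/(nK)}$ to suppress noise, and the curvature for class $r$ is of order $\pi_r$. The resulting bias is $\pi_r^{-1}\sqrt{KL/n}$, and it enters every contrast.

The simulations in [2] cannot show this effect, since their contrasts have disjoint supports and $K\le4$. Their dementia data do contain predictors shared by several subtypes. However, 83% of those participants are controls, and Theorem 2 shows that a reference class of constant prevalence costs only a constant factor.

### 1.3 Organization of this paper

Section 2 gives the upper bounds, the lower bounds, and the extension to other penalties. Section 3 discusses limitations. All proofs are in the appendix.

### 1.4 Notations

Write $\delta_k=\hat\beta_k-\beta_k^*$, so that $\delta_r=0$, and let $\delta$ be the concatenation of these vectors. Define
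$$
\varepsilon=\sqrt{\frac{KsL}{n}},\qquad \operatorname{err}(\hat\beta)=\max_k\max\Big\{\|\delta_k\|_2,\ \frac{\|\delta_k\|_1}{\sqrt s}\Big\}.
$$
Thus $\varepsilon$ is the usual sparse rate for $n/K$ observations. We have $\|\delta\|_2\le\sqrt K\operatorname{err}(\hat\beta)$ and $\|\delta\|_1\le K\sqrt s\operatorname{err}(\hat\beta)$.

The positive constants $c,C$ may change between lines. They depend only on $\kappa$, the constants in the assumptions, and the tuning constant $A$ where it occurs. In a hypothesis, $c$ is sufficiently small and $C$ is sufficiently large.

## 2 Methods and theories

### 2.1 Estimation with and without a reference class

**Assumption 1.** The smallest eigenvalue of $\mathbb E XX^\top$ is bounded away from zero. The sub-Gaussian norm of $X^\top u$ is bounded uniformly over unit vectors $u$.

**Assumption 2.** $\max_k\|\theta_k^*\|_0\le s$, and $\max_k\|\theta_k^*\|_2$ is bounded by a constant.

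These follow from the assumptions for estimation in [2], where $\theta_K^*=0$. We do not require $\mathbb EX=0$, so one predictor may be a penalized intercept. The weights $\pi_k$ then need only be correct up to constant factors.

**Theorem 1 (Upper bound for the symmetric Lasso).** *Let $\lambda_k=A\pi_k\sqrt{KL/n}$ with a large constant $A$. Suppose that Assumptions 1 and 2 hold and $\varepsilon\le c$. With probability at least $1-C(Kp)^{-1}-Cn^{-1}$, every solution of (2) satisfies, for every $r$,*
$$\operatorname{err}(\hat\beta)\le C\varepsilon.$$

**Theorem 2 (Upper bound for the contrast Lasso).** *Take the same $\lambda_k$. Suppose that Assumptions 1 and 2 hold and $\varepsilon\le c\pi_r$. With probability at least $1-C(Kp)^{-1}-Cn^{-1}$, every solution of (1) satisfies*
$$\operatorname{err}(\hat\beta)\le C\varepsilon/\pi_r.$$

**Remark 1.** In the balanced case $\lambda_k\asymp\sqrt{L/(nK)}$, which is smaller than the choice in [2] by a factor $\sqrt K$. The two theorems give
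$$
\begin{aligned}
\text{symmetric, } n\ge CKsL:&\quad \|\delta\|_2\le CK\sqrt{sL/n},&\|\delta\|_1&\le CK^{3/2}s\sqrt{L/n};\\
\text{contrast, } n\ge CK^3sL:&\quad \|\delta\|_2\le CK^2\sqrt{sL/n},&\|\delta\|_1&\le CK^{5/2}s\sqrt{L/n}.
\end{aligned}
$$
Suppose that $\mathbb EX=0$, $n\ge CKs\log(ep/s)\log K$ and $\log p\ge C\log(Ks)$. Theorem 2 of [2] states that every estimator has, with probability at least $1/4$ for some $s$-sparse bounded contrasts, an $\ell_2$-error of at least $cK\sqrt{sL/n}$. The same holds for the $\ell_1$-error with $cK^{3/2}s\sqrt{L/n}$. Hence the symmetric Lasso is minimax rate-optimal in both norms.

### 2.2 Lower bounds for every tuning and every reference class

Theorem 2 is sharp in a simple model, where each class has its own $s$ predictors.

**Assumption 3.** $X\sim N(0,I_p)$ and $p\ge n^{1+\gamma}$ for a constant $\gamma>0$. Moreover $\theta_k^*=s^{-1/2}\mathbf 1_{S_k}$ for disjoint sets $S_1,\dots,S_K$ of size $s$.

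For every reference class, the contrasts are then $2s$-sparse and have norm $\sqrt2$.

**Theorem 3 (Lower bound for the contrast Lasso).** *Suppose that Assumption 3 holds and $\varepsilon\le c$. There is a constant $c_0>0$ such that the following holds with probability at least $1-Cn^{-c}$. Simultaneously for all $r$, all $\lambda_k\ge0$ and all solutions of (1),*
$$
\operatorname{err}(\hat\beta)>c_0\qquad\text{or}\qquad\sum_k\pi_k\|\delta_k\|_2\ge c\,\varepsilon/\pi_r .
$$
*In particular, $\operatorname{err}(\hat\beta)\ge c\min\{\varepsilon/\pi_r,1\}$.*

**Remark 2.** The reference class and all $K-1$ tuning parameters may be chosen by cross-validation, or by an oracle that knows $\theta^*$. Consider balanced classes with $KsL\ll n\le K^3sL$. Then $\operatorname{err}(\hat\beta)$ tends to zero for the symmetric Lasso and stays bounded away from zero for every contrast Lasso.

The first alternative in Theorem 3 allows a fit to fail through its $\ell_1$-error alone. For larger $n$ we obtain a statement purely about the $\ell_2$-error.

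**Theorem 4 (Lower bound of the $\ell_2$-error).** *Suppose that the classes are balanced, Assumption 3 holds, and $n\ge CK^9sL^4$. With probability at least $1-Cn^{-c}$, simultaneously for all $r$, all $\lambda_k>0$ and all solutions of (1),*
$$\|\hat\beta-\beta^*\|_2\ge cK^2\sqrt{sL/n}.$$

### 2.3 Other convex penalties

Let $\mathcal P$ be a proper convex function of $(\beta_k)_{k\ne r}$. Call it *sign-blind* if it is unchanged when any single entry changes sign, and when the predictors are relabeled by the same permutation in every class. Examples are the elastic net, SLOPE, the group Lasso $\lambda\sum_j(\sum_k\beta_{kj}^2)^{1/2}$ and the sparse group Lasso, with any tuning.

**Theorem 5 (Lower bound for sign-blind penalties).** *Suppose that the classes are balanced, Assumption 3 holds, and $\varepsilon\le c$. There is a constant $c_0>0$ such that the following holds with probability at least $1-Cn^{-c}$, simultaneously for all $r$ and all sign-blind $\mathcal P$. Every minimizer of $\mathcal L_n+\mathcal P$ over $\{\beta_r=0\}$ with $\operatorname{err}(\hat\beta)\le c_0$ and $\|\delta\|_\infty\le1/(4\sqrt s)$ satisfies*
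$$
\frac1K\sum_k\|\delta_k\|_2\ge cK\sqrt{\frac{s(K+L)}n}.
$$
*If $\mathcal P$ is also unchanged by permutations within a single class, the right side can be replaced by $cK\varepsilon$.*

**Remark 3.** Every minimizer therefore has $\operatorname{err}(\hat\beta)\ge c\min\{K\sqrt{s(K+L)/n},\,s^{-1/2}\}$. The first term is at least $\max\{\sqrt K,K/\sqrt L\}$ times the rate $\varepsilon$ of Theorem 1. The symmetric Lasso is not covered because the penalty it induces on contrasts, proportional to $\min_w\sum_{k=1}^K\|\beta_k-w\|_1$, depends on their relative signs.

## 3 Discussion

A reference class is useful for reporting coefficients, but building it into the penalty multiplies the worst-case error by its inverse prevalence. Fitting (2) and taking differences afterwards gives equally interpretable contrasts without this loss.

The results have several limitations. We have not tracked constants, so they do not decide between the two estimators for three or four classes. The lower bounds use known weights and $p\ge n^{1+\gamma}$. The condition $n\ge CK^9sL^4$ in Theorem 4 is not optimized. Finally, the lower bounds do not cover nonconvex penalties, adaptive entrywise weights, or refitting.

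## Appendix A Proofs

Let $\tau=\sqrt{L/n}$ and $\lambda=A\tau\sqrt K$, so that $\lambda\sqrt s=A\varepsilon$. Write $P_n$ for the sample average, $\|f\|_{(q)}=(P_n|f|^q)^{1/q}$, and $\bar v=\sum_k\pi_kv_k$. The design matrix $\mathbf X$ has columns $\mathbf X_j$. Throughout, $\varepsilon\le c$.

Let $h(z)=z^2/2$ for $|z|\le1$ and $h(z)=|z|-1/2$ otherwise. This function is even, convex and 1-Lipschitz. For $0\le\alpha\le1$,
$$
h(\alpha z)\ge\alpha^2h(z),\qquad \alpha z\le h(z)+\alpha^2/2,\qquad e^z-1-z\ge h(z)/2.\tag{3}
$$

For an arbitrary array $\hat\theta$, put $p_k=p_k(\cdot\,;\theta^*)$ and $\hat p_k=p_k(\cdot\,;\hat\theta)$. For a contrast estimator we take $\hat\theta=\hat\beta$. Define the centered errors
$$
\Delta_k=\hat\theta_k-\theta_k^*-\sum_l\pi_l(\hat\theta_l-\theta_l^*),\qquad t_k=\|\Delta_k\|_2,\qquad b_k=\tau\|\Delta_k\|_1,
$$
and the functions of $x$
$$
u_k=x^\top\Delta_k,\qquad a=\log\sum_lp_le^{u_l},\qquad D=a-\sum_lp_lu_l,\qquad W_k=e^{x^\top(\theta_k^*-\bar\theta^*)}.
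$$
Direct calculation, and Jensen's inequality in the denominators of $p_k$ and $\hat p_k$, give
$$
\hat p_k=p_ke^{u_k-a},\qquad p_k\le\pi_kW_k,\qquad\hat p_k\le\pi_kW_ke^{u_k}.\tag{4}
$$

The scores at $\theta^*$ and at $\hat\theta$ are $\xi_k=P_n[(\mathbf 1\{Y=k\}-p_k)X]$ and $R_k=P_n[(\mathbf 1\{Y=k\}-\hat p_k)X]$. They satisfy
$$
R_k=-\nabla_{\theta_k}\mathcal L_n(\hat\theta)=\xi_k-P_n[(\hat p_k-p_k)X],\qquad\sum_kR_k=\sum_k\xi_k=0.\tag{5}
$$

### A.1 Lemmas and their proofs

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $1-C(Kp)^{-1}-Cn^{-1}$, the following hold for all $k,l$ and all $u\in\mathbb R^p$.*

*(a) $\|\xi_k\|_\infty\le C\tau\sqrt{\pi_k}$.*

*(b) $\|W_k\|_{(20)}+\|X^\top\theta_k^*\|_{(20)}\le C$, and $n_k:=\#\{i:y_i=k\}\ge cn\pi_k$.*

*(c) For each $m\le n$, the $m$-th largest of the numbers $|x_i^\top u|$ is at most*
$$C\|u\|_2\sqrt{\log(en/m)}+C\tau\|u\|_1\sqrt{n/m}.$$

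*(d) Both $\pi_k^{-1}P_n[p_kh(X^\top u)]$ and $(\pi_k\pi_l)^{-1}P_n[p_kp_lh(X^\top u)]$ are at least $c\,h(\|u\|_2)-C\tau\|u\|_1$.*

We work on this event from now on. Apply (c) to $\Delta_k$, and call the two terms $f_k$ and $g_k$, viewed as functions of the observation through its rank $m$. Summing over $m$ gives
$$
|u_k|\le f_k+g_k,\qquad\|f_k\|_{(4)}\le Ct_k,\qquad\|g_k\|_{(4/3)}\le Cb_k,\qquad P_n(g_k>1)\le Cb_k^2.\tag{6}
$$
It also gives $\|e^{f_k}\|_{(20)}\le C$ when $t_k\le1$. Since $\pi_k\ge\kappa/K$, part (a) implies $\|\xi_k\|_\infty\le\pi_k\lambda/8$ for large $A$.

In the next two lemmas, $A$ is large and $\hat\theta=\vartheta+v$, where $\vartheta_k-\theta_k^*$ does not depend on $k$. Thus $\mathcal L_n(\vartheta)=\mathcal L_n(\theta^*)$ and $\Delta_k=v_k-\bar v$.

**Lemma 2.** *We have $D\ge0$ and*
$$
\mathcal L_n(\hat\theta)-\mathcal L_n(\theta^*)\ge\frac12P_nD+c\sum_k\pi_kh(t_k)-\frac\lambda4\sum_k\pi_k\|v_k\|_1 .
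$$

**Lemma 3.** *Suppose that $\max_k\|\vartheta_k\|_0\le5s$ and that, for some $\eta\in[\varepsilon,c]$,*
$$
P_nD+\sum_k\pi_kh(t_k)+\lambda\sum_k\pi_k\|v_k\|_1\le\eta^2.\tag{7}
$$
*Then every $k$ with $R_k\in\pi_k\lambda\,\partial\|\hat\theta_k\|_1$ satisfies $t_k\le C\eta$ and $\lambda\|v_k\|_1\le C\eta^2$.*

**Lemma 4.** *Under Assumption 3, let $N$ be the complement of $\bigcup_kS_k$. With probability at least $1-Cn^{-1}$:*

*(a) $\|\mathbf X_J\|_{\rm op}\le C(\sqrt n+\sqrt{|J|L})$ for every set $J$ of columns.*

*(b) For every $w\in\mathbb R^n$,*
$$\max_{j\in N}|\mathbf X_j^\top w|\ge c\sqrt L\,\|w\|_2,\qquad\frac1{|N|}\sum_{j\in N}|\mathbf X_j^\top w|\ge c\|w\|_2 .$$

**Lemma 5.** *Under Assumption 3, let $\hat\beta$ be any array with $\hat\beta_r=0$ and $\operatorname{err}(\hat\beta)\le1/4$. Let $\rho_k=(\mathbf 1\{y_i=k\}-\hat p_k(x_i))_{i\le n}$, so that $R_k=\mathbf X^\top\rho_k/n$. Then:*

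*(a) $\|\rho_k\|_2^2\ge cn/K$ for every $k$.*

*(b) $(R_r-\xi_r)^\top\theta_r^*\le C\pi_r\sum_k\pi_k\|\delta_k\|_2+C(\pi_r\varepsilon+\tau\sqrt s)\operatorname{err}(\hat\beta)$.*

**Proof of Lemma 1.** By the assumptions, $W_k$ has bounded moments of every fixed order. Also
$$\mathbb E[\pi_k/p_k]=\sum_l\pi_l\,\mathbb Ee^{X^\top(\theta_l^*-\theta_k^*)}\le C.$$
Hence $E_k=\{x:p_k(x)\ge\nu\pi_k\}$ has probability at least $1-C\nu$. We take $\nu$ to be a small constant.

(a) For $m\ge2$, (4) and Cauchy–Schwarz give
$$\mathbb E|(\mathbf 1\{Y=k\}-p_k)X_j|^m\le2\,\mathbb E[p_k|X_j|^m]\le\pi_kC^mm!.$$
Bernstein's inequality and a union bound yield $\|\xi_k\|_\infty\le C(\tau\sqrt{\pi_k}+\tau^2)$ for all $k$. Finally, $\tau\le C\sqrt{\pi_k}$.

(b) The sample mean of $W_k^{20}+|X^\top\theta_k^*|^{20}$ has fourth central moment at most $C/n^2$. Apply Markov's inequality and sum over the $K\le n$ classes. Next, $\mathbb P(Y=k)\ge\nu\pi_k/2$ and $n\pi_k\ge\kappa L/\varepsilon^2$. Chernoff's inequality gives the bound on $n_k$.

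(c) Let $M_m(u)$ be the sum of the $m$ largest $|x_i^\top u|$, and let $\ell=m\log(en/m)$. The seminorm $M_m$ is a maximum of at most $e^{2\ell}$ signed sums of $m$ terms. For a fixed unit vector, each sum has mean at most $Cm$ and centered sub-Gaussian norm at most $C\sqrt m$. Taking a $1/2$-net on each support of size $d$ requires at most $(5p)^d$ points. Therefore, with failure probability at most $e^{-\ell-dL}$,
$$M_m(u)\le C\sqrt{m(\ell+dL)}\,\|u\|_2\quad\text{for all $d$-sparse }u.$$
These probabilities sum over $m,d\ge1$ to at most $C/(Kp)$.

Split a general $u$ into blocks of $d$ coordinates, in decreasing order of magnitude. The $\ell_2$-norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt d$. With $d=\lceil\ell/L\rceil$ this gives
$$M_m(u)\le C\sqrt{m\ell}\,\|u\|_2+C\sqrt{mL}\,\|u\|_1.$$
Dividing by $m$ proves (c).

(d) Hölder's inequality and Assumption 1 give $\mathbb E|X^\top u|\ge c\|u\|_2$. Let $E=E_k\cap E_l$. For small $\nu$, Cauchy–Schwarz then gives $\mathbb E[\mathbf 1_E|X^\top u|]\ge c\|u\|_2$.

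Let $Z=\sup_{\|u\|_1\le1}|(P_n-\mathbb E)[\mathbf 1_E|X^\top u|]|$, and let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [18, Theorem 4.12] give, for $z>0$,
$$\mathbb Ee^{zZ}\le\mathbb E\exp\Big(4z\Big\|\frac1n\sum_i\sigma_ix_i\Big\|_\infty\Big)\le2p\,e^{Cz^2/n}.$$
So $Z\le C\tau$ for all pairs $k,l$, with probability at least $1-(Kp)^{-1}$. By homogeneity, $P_n[\mathbf 1_E|X^\top u|]\ge c\|u\|_2-C\tau\|u\|_1$ for all $u$. Jensen's inequality, the Lipschitz property of $h$ and (3) now give
$$P_n[\mathbf 1_Eh(X^\top u)]\ge h\big(P_n[\mathbf 1_E|X^\top u|]\big)\ge c\,h(\|u\|_2)-C\tau\|u\|_1.$$
On $E$ we have $p_k\ge\nu\pi_k$ and $p_l\ge\nu\pi_l$, which proves (d). ∎

**Proof of Lemma 2.** By (4) and (5),
$$\mathcal L_n(\hat\theta)-\mathcal L_n(\theta^*)=P_n[a-u_Y]=P_nD-\sum_k\xi_k^\top v_k.$$
The last sum is at most $(\lambda/8)\sum_k\pi_k\|v_k\|_1$. Since $\sum_kp_ke^{u_k-a}=1$, we have $D=\sum_kp_k\{e^{u_k-a}-1-(u_k-a)\}$. By (3) and convexity,
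$$
D\ge\frac12\sum_kp_kh(u_k-a)\ge\frac12\sum_{k,l}p_kp_l\,h\Big(\frac{u_k-u_l}2\Big)\ge\frac18\sum_{k,l}p_kp_l\,h(u_k-u_l).
$$
Apply Lemma 1(d) to $v_k-v_l$, and then Jensen's inequality in $l$. This gives
$$P_nD\ge c\sum_k\pi_kh(t_k)-C\tau\sum_k\pi_k\|v_k\|_1.$$
Use this bound for half of $P_nD$, and take $A$ so large that $C\tau\le\lambda/8$. ∎

**Proof of Lemma 3.** We bound $Q=\pi_k^{-1}P_n[(\hat p_k-p_k)u_k]$ from both sides.

*Step 1: the normalizing term is small.* Let $\tilde a=\min\{|a|,1\}$, $F=\sum_l\pi_lW_lf_l$ and $G=\sum_l\pi_lW_lg_l$. Then $|a|\le D+F+G$, so $\tilde a^2\le2F^2+2(D+G)$. By (7) and Jensen's inequality, $\sum_l\pi_lt_l\le\sqrt2\,\eta$. Hölder's inequality and (6) give
$$\|F\|_{(2)}\le C\eta,\qquad P_nG\le C\sum_l\pi_lb_l\le C\eta^2.$$
Hence $\|\tilde a\|_{(2)}\le C\eta$.

*Step 2: a lower bound on $Q$.* We claim that
$$\operatorname{sign}(u_k)(\hat p_k-p_k)\ge\tfrac12p_k\min\{|u_k|,1\}-2\pi_kW_k\tilde a .$$
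This follows from (4) in each of three cases.

- If $|a|>1$, the left side is at least $-\pi_kW_k$, because $\hat p_k\le\pi_kW_k$ when $u_k<0$.
- If $|a|\le1$ and $u_k>0$, use $e^{u_k-a}-1\ge u_k-a$.
- If $|a|\le1$ and $u_k<0$, use $1-e^{u_k-a}=(1-e^{u_k})+e^{u_k}(1-e^{-a})\ge\frac12\min\{|u_k|,1\}-2|a|$.

Multiply the claim by $|u_k|/\pi_k$ and average over the sample. By Step 1,
$$P_n[W_k|u_k|\tilde a]\le\|W_k\|_{(4)}\big(\|f_k\|_{(4)}\|\tilde a\|_{(2)}+\|g_k\|_{(4/3)}\big)\le C\eta t_k+Cb_k.$$
With Lemma 1(d), this gives $Q\ge c\,h(t_k)-C\eta t_k-Cb_k$. These constants do not depend on $A$.

*Step 3: an upper bound on $Q$.* Write $R_k=\pi_k\lambda z$ with $z\in\partial\|\hat\theta_k\|_1$, and let $T$ be the support of $\vartheta_k$. Then
$$z^\top v_k\ge\|\hat\theta_k\|_1-\|\vartheta_k\|_1\ge\|v_k\|_1-2\|(v_k)_T\|_1.$$
Since $v_k=\Delta_k+\bar v$, it follows that $z^\top\Delta_k\ge\|\Delta_k\|_1-2\sqrt{5s}\,t_k-4\|\bar v\|_1$. By (7), $\lambda\|\bar v\|_1\le\eta^2$. Therefore, by (5),
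$$Q=\pi_k^{-1}(\xi_k-R_k)^\top\Delta_k\le-\tfrac78\lambda\|\Delta_k\|_1+2\sqrt5A\varepsilon t_k+4\eta^2 .$$

For large $A$, the term $Cb_k$ in Step 2 is at most $\frac38\lambda\|\Delta_k\|_1$. The two bounds then give
$$c\,h(t_k)+\tfrac12\lambda\|\Delta_k\|_1\le C\eta t_k+4\eta^2.$$
For small $\eta$, (3) gives $C\eta t_k\le\frac c2h(t_k)+C'\eta^2$. Thus $h(t_k)+\lambda\|\Delta_k\|_1\le C\eta^2$, and both conclusions follow. ∎

**Proof of Lemma 4.** The condition $\varepsilon\le c$ makes $n$ large. It also ensures $|N|\ge p/2$, $L\le n$ and $L\le2\log p$.

For (a), use the Gaussian bound $\mathbb P(\|\mathbf X_J\|_{\rm op}>\sqrt n+\sqrt{|J|}+z)\le e^{-z^2/2}$ with $z^2=6|J|L$, and sum over $J$.

For (b), let $\alpha=\gamma/(2+2\gamma)$ and fix a unit vector $w$. The variables $\mathbf X_j^\top w$ are independent standard normals. Each exceeds $\sqrt{\alpha\log p}$ with probability at least $p^{-\alpha}$. So their maximum over $N$ falls below that level with probability at most $\exp(-p^{1-\alpha}/2)$. Their mean absolute value falls below $1/2$ with probability at most $e^{-cp}$.

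Take a union bound over a $p^{-1}$-net of the sphere of size at most $(3p)^n$. This is possible because $n\le p^{1/(1+\gamma)}$ and $1/(1+\gamma)<1-\alpha$. By (a), passing from the net to the sphere changes each $\mathbf X_j^\top w$ by at most $C\sqrt n/p$. ∎

**Proof of Lemma 5.** Write $\mathcal E=\operatorname{err}(\hat\beta)$. Since $\Delta_k=\delta_k-\bar\delta$, we have $t_k\le1$ and $b_k\le2\tau\sqrt s\,\mathcal E$.

(a) Let $d=\sum_{l\ne k}\pi_l(\hat\beta_k-\hat\beta_l)/(1-\pi_k)$. Then $\|d\|_2\le3$ and $\|d\|_1\le3\sqrt s$. Jensen's inequality and $1-\pi_k\ge\kappa/2$ give
$$\hat p_k/(1-\hat p_k)\le C\pi_ke^{x^\top d}.$$
Apply Lemma 1(c) with $m=\lceil n_k/2\rceil$, noting that $\tau\sqrt{s/\pi_k}\le C\varepsilon$. At least $n_k/2$ observations of class $k$ satisfy $|x_i^\top d|\le C\sqrt{\log(e/\pi_k)}$. The function $\pi\mapsto\pi e^{C\sqrt{\log(e/\pi)}}$ is bounded on $(0,1]$, so these observations have $1-\hat p_k(x_i)\ge c$. Hence $\|\rho_k\|_2^2\ge cn_k\ge cn/K$.

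(b) Let $Z=|X^\top\theta_r^*|$. By (5), it suffices to bound $P_n[|\hat p_r-p_r|Z]$. Put $V_l=W_le^{1+f_l}$, so that $\|V_l\|_{(10)}\le C$. Let $B_l=\{g_l>1\}$ and $B=\bigcup_lB_l$. By (6),
$$P_n(B_r)\le C\tau^2s\,\mathcal E^2,\qquad P_n(B)\le C\varepsilon^2\mathcal E^2.$$

On $B_r$ we use $|\hat p_r-p_r|\le1$. On $B\setminus B_r$ we use $|\hat p_r-p_r|\le\pi_rV_r$, which follows from (4). By Cauchy–Schwarz, these two sets contribute at most $C\tau\sqrt s\,\mathcal E+C\pi_r\varepsilon\mathcal E$.

Outside $B$, the inequalities $\sum_lp_lu_l\le a\le\sum_lp_l(e^{u_l}-1)$ give $|a|\le\sum_l\pi_lV_l|u_l|$. Therefore
$$|\hat p_r-p_r|\le\max\{p_r,\hat p_r\}\,|u_r-a|\le\pi_rV_r\Big(|u_r|+\sum_l\pi_lV_l|u_l|\Big).$$
Now $\|ZV_r\|_{(4)}+\|ZV_rV_l\|_{(4)}\le C$ and $\|u_l\|_{(4/3)}\le C(t_l+b_l)$. So this region contributes at most
$$C\pi_r\Big(t_r+\sum_l\pi_lt_l\Big)+C\tau\sqrt s\,\mathcal E.$$
Finally, $t_r=\|\bar\delta\|_2$, so $t_r+\sum_l\pi_lt_l\le3\sum_l\pi_l\|\delta_l\|_2$. ∎

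### A.2 Proofs of theorems

**Proof of Theorem 1.** Let $S_k$ be the support of $\theta_k^*$, and define
$$H=\Big\{j:\sum_k\pi_k\mathbf 1\{j\in S_k\}>1/4\Big\}.$$
Then $|H|\le4s$. Let $w$ agree with $\sum_k\pi_k(\hat\theta_k-\theta_k^*)$ on $H$ and vanish elsewhere. Put $\vartheta_k=\theta_k^*+w$, $v=\hat\theta-\vartheta$ and $T_k=S_k\cup H$.

The vector $\vartheta_k$ is supported on $T_k$, which has at most $5s$ elements, and $\bar v$ vanishes on $H$. By the definition of $H$,
$$
\sum_k\pi_k\|(v_k)_{T_k}\|_1\le\sqrt{5s}\sum_k\pi_kt_k+\frac14\|\bar v\|_1\le\sqrt{5s}\sum_k\pi_kt_k+\frac14\sum_k\pi_k\|v_k\|_1 .
$$
Comparing the objective in (2) at $\hat\theta$ and at $\vartheta$ gives
$$
\mathcal L_n(\hat\theta)-\mathcal L_n(\theta^*)\le\lambda\sum_k\pi_k\big(2\|(v_k)_{T_k}\|_1-\|v_k\|_1\big)\le C\varepsilon\sum_k\pi_kt_k-\frac\lambda2\sum_k\pi_k\|v_k\|_1 .
$$
Combine this with Lemma 2, and use (3) in the form $C\varepsilon t_k\le\frac c2h(t_k)+C'\varepsilon^2$. We obtain (7) with $\eta=C\varepsilon$.

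The KKT condition required by Lemma 3 holds for all $K$ classes. Hence $t_k\le C\varepsilon$ and $\|v_k\|_1\le C\sqrt s\,\varepsilon$ for every $k$. Since $\delta_k=v_k-v_r=\Delta_k-\Delta_r$, the theorem follows. ∎

**Proof of Theorem 2.** Take $\vartheta=\beta^*$ and $v=\delta$. Each $\beta_k^*$ is $2s$-sparse, and $\|\delta_k\|_2\le t_k+t_r$. Optimality in (1) gives
$$
\mathcal L_n(\hat\beta)-\mathcal L_n(\theta^*)\le C\varepsilon\Big(\sum_k\pi_kt_k+t_r\Big)-\lambda\sum_k\pi_k\|\delta_k\|_1 .
$$
Since $\varepsilon/\pi_r$ is small, (3) gives
$$C\varepsilon t_k\le\tfrac c4h(t_k)+C'\varepsilon^2,\qquad C\varepsilon t_r\le\tfrac c4\pi_rh(t_r)+C'\varepsilon^2/\pi_r.$$
Lemma 2 now yields (7) with $\eta=C\varepsilon/\sqrt{\pi_r}$. In particular $h(t_r)\le C\varepsilon^2/\pi_r^2$, so $t_r\le C\varepsilon/\pi_r$.

For $k\ne r$, Lemma 3 gives $t_k\le C\varepsilon/\sqrt{\pi_r}$ and $\|\delta_k\|_1\le C\sqrt s\,\varepsilon/\pi_r$. Together with $\|\delta_k\|_2\le t_k+t_r$, this proves the theorem. ∎

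**Proof of Theorem 3.** Work on the events of Lemmas 1 and 4. Suppose that $\operatorname{err}(\hat\beta)\le c_0\le1/4$, and fix $k\ne r$. The KKT conditions and Lemmas 4(b) and 5(a) give
$$\lambda_k\ge\|R_k\|_\infty\ge c\sqrt L\,\|\rho_k\|_2/n\ge c\sqrt{L/(nK)}.$$

On $S_r$ we have $\beta_{kj}^*=-s^{-1/2}$. So at most $s\|\delta_k\|_2^2\le s/16$ indices $j\in S_r$ have $\hat\beta_{kj}\ge0$. At these indices $R_{kj}\le\lambda_k$, and at the other indices of $S_r$ we have $R_{kj}=-\lambda_k$. Hence
$$R_k^\top\theta_r^*\le-\tfrac78\lambda_k\sqrt s\le-c\varepsilon/K.$$
Because the scores sum to zero,
$$R_r^\top\theta_r^*=-\sum_{k\ne r}R_k^\top\theta_r^*\ge c_1\varepsilon,$$
where $c_1$ does not depend on $c_0$.

The variable $\xi_r^\top\theta_r^*$ is an average of $n$ independent centered sub-Gaussian variables. Thus, for $z>0$,
$$\mathbb P\big(\max_r|\xi_r^\top\theta_r^*|>z\big)\le2Ke^{-cnz^2}.\tag{8}$$
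For $z=c_1\varepsilon/4$, this is at most $2Ke^{-cKL}\le Cn^{-c}$. Outside this event, Lemma 5(b) gives
$$\tfrac34c_1\varepsilon\le C\pi_r\sum_k\pi_k\|\delta_k\|_2+Cc_0\varepsilon .$$
Choosing $c_0$ small proves the bound. None of the events used depends on $r$, on the $\lambda_k$ or on the solution. ∎

**Proof of Theorem 4.** Let $\zeta=K^2\sqrt{sL/n}$. We may suppose that $\|\delta\|_2\le\zeta$, and the condition on $n$ gives $\zeta\le c_0$. It suffices to show that $\max_k\|\delta_k\|_1\le c_0\sqrt s$. Indeed, Theorem 3 then gives
$$\|\delta\|_2\ge K^{-1/2}\sum_k\|\delta_k\|_2\ge cK^{3/2}\varepsilon=c\zeta.$$

*Step 1: the fitted scores are close to the noise.* On the support of $\hat\beta_k$, the points $\operatorname{sign}(\hat\beta_{kj})\mathbf X_j$ lie in the hyperplane $\{w:w^\top\rho_k=n\lambda_k\}$. Almost surely no hyperplane contains $n+1$ signed columns with distinct indices. So $\|\hat\beta_k\|_0\le n$ and $\|\delta_k\|_0\le3n$.

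Let $q_k=(\hat p_k(x_i)-p_k(x_i))_{i\le n}$. The softmax map is 1-Lipschitz in the Euclidean norm, so Lemma 4(a) gives
$$\|q_k\|_2^2\le\sum_l\|\mathbf X\delta_l\|_2^2\le CnL\zeta^2.$$
Put $m=\lceil C_1K^5sL^3\rceil$ with a large constant $C_1$. The condition on $n$ ensures $mL\le n$ and $9m\le|N|$. By Lemma 4(a) again, fewer than $m$ indices $j$ satisfy
$$|\xi_{kj}-R_{kj}|=|\mathbf X_j^\top q_k|/n>\omega:=C\zeta\sqrt{L/m}.$$

*Step 2: the largest noise values are spread out.* Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the ordered values of $|\xi_{kj}|$, $j\in N$. Given the labels and the columns outside $N$, these $\xi_{kj}$ are independent $N(0,\sigma_k^2)$. Lemma 5(a) with $\hat\beta=\beta^*$ gives $\sigma_k^2\ge c/(nK)$.

Let $\chi_\alpha$ be the upper $\alpha$-quantile of $|N(0,1)|$, and take $\alpha=2m/|N|$. By Chernoff's inequality, with probability at least $1-2Ke^{-cm}$, every class satisfies
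$$z_{(m)}\ge\sigma_k\chi_\alpha,\qquad z_{(8m)}\le\sigma_k\chi_{2\alpha}.$$
The hazard rate of $|N(0,1)|$ at $t$ is at most $1+t$. So $\chi_\alpha-\chi_{2\alpha}\ge(\log2)/(1+\chi_\alpha)\ge c/\sqrt L$, and
$$z_{(m)}-z_{(8m)}\ge c/\sqrt{nKL}.$$

*Step 3: the fit is sparse.* Suppose that $\hat\beta_k$ has at least $9m$ nonzero entries in $N$. The KKT conditions and Step 1 give $z_{(8m)}\ge\lambda_k-\omega$ and $z_{(m)}\le\lambda_k+\omega$. By Step 2, $2\omega\ge c/\sqrt{nKL}$. This means that $m\le CnKL^2\zeta^2=CK^5sL^3$, which is false for large $C_1$.

Hence $\|\delta_k\|_0\le9m+Ks\le10m$, and
$$\|\delta_k\|_1\le\sqrt{10m}\,\zeta\le CK^{9/2}sL^2/\sqrt n\le c_0\sqrt s.\qquad∎$$

**Proof of Theorem 5.** Work on the events of Lemmas 1 and 4, and take $c_0\le1/4$. At a minimizer, $R=(R_k)_{k\ne r}\in\partial\mathcal P(\hat\beta)$. Therefore
$$\langle R,\beta'\rangle\le\langle R,\hat\beta\rangle\quad\text{whenever }\mathcal P(\beta')=\mathcal P(\hat\beta).$$
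Changing one sign shows that $R_{kj}\hat\beta_{kj}\ge0$ for all $k\ne r$ and all $j$.

Fix $j\in S_r$ and $j'\in N$. Exchange these two predictors, and choose the signs of the exchanged entries to agree with $R$. This gives
$$\sum_{k\ne r}\big(|R_{kj}|-|R_{kj'}|\big)\big(|\hat\beta_{kj}|-|\hat\beta_{kj'}|\big)\ge0.$$
Since $\|\delta\|_\infty\le1/(4\sqrt s)$, each second factor lies in $[\frac1{2\sqrt s},\frac5{4\sqrt s}]$. Each $\hat\beta_{kj}$ is negative, so $R_{kj}\le0$. By (5),
$$R_{rj}=\sum_{k\ne r}|R_{kj}|\ge\frac25\max_{j'\in N}\sum_{k\ne r}|R_{kj'}|.$$

We bound this maximum in two ways, using Lemmas 4(b) and 5(a). Averaging over $j'$ shows that it is at least $c\sum_{k\ne r}\|\rho_k\|_2/n\ge c\sqrt{K/n}$. Next, by averaging over signs, there exist $\sigma_k\in\{\pm1\}$ with
$$\Big\|\sum_{k\ne r}\sigma_k\rho_k\Big\|_2^2\ge\sum_{k\ne r}\|\rho_k\|_2^2\ge cn.$$
Applying Lemma 4(b) to this sum shows that the maximum is also at least $c\sqrt{L/n}$. Summing over $j\in S_r$,
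$$R_r^\top\theta_r^*\ge c_2\varepsilon_0,\qquad\varepsilon_0=\sqrt{s(K+L)/n},$$
where $c_2$ does not depend on $c_0$.

Use (8) with $z=c_2\varepsilon_0/4$. The failure probability is at most $2Ke^{-c(K+L)}\le Cn^{-c}$. For balanced classes $\pi_r\varepsilon+\tau\sqrt s\le2\varepsilon_0$, so Lemma 5(b) gives
$$\tfrac34c_2\varepsilon_0\le\frac C{K^2}\sum_k\|\delta_k\|_2+Cc_0\varepsilon_0.$$
Choosing $c_0$ small proves the first claim.

For the second claim, exchange $j$ and $j'$ within class $k$ alone. This gives $-R_{kj}\ge\max_{j'\in N}|R_{kj'}|\ge c\sqrt{L/(nK)}$ for all $k\ne r$ and $j\in S_r$. Hence $R_r^\top\theta_r^*\ge c\varepsilon$, and we conclude as in the proof of Theorem 3. ∎
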